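\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short proofs for the graph characterization of transport optimizers\\
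and a corrected description of the entropic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For transport problems with finitely supported marginals, Acciaio and Neumann
showed that the dual optimizer is unique exactly when an associated graph is
connected, and described all dual optimizers in terms of one optimal coupling.
We derive both results directly from duality, each in a few lines. Their
formula for the limit of the dual entropic optimizers, as stated in their 2023
preprint, fails for a $3\times3$ cost matrix. We show that the limit is
obtained by max-balancing instead. The convergence proof is one comparison of
the masses entering and leaving a level set, and it gives an explicit rate.
\end{abstract}

\section{Introduction.}
The dual of an optimal transport problem between finitely supported measures
often has many solutions, even after translations are factored out. This raises
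three questions: when is the solution unique, what is the set of all solutions,
and which of them is selected by entropic regularization? A sufficient
condition for uniqueness can be found in Staudt et al.~\cite{SHM}, and
Cominetti and San Mart\'in~\cite{CSM} identified the selected solution, called
the centroid, through a sequence of nested optimization problems. Acciaio and
Neumann~\cite{AN} addressed all three questions by means of the bipartite graph
$G$ whose edges are the pairs charged by some optimal coupling. They then
applied their answers to a principal-agent game, which we do not revisit.

Our first aim is to give simpler proofs of their answers to the first two
questions: uniqueness is equivalent to connectivity of $G$
\cite[Corollary~3.14]{AN}, and all dual optimizers can be read off from one
primal optimizer \cite[Theorem~3.9]{AN}. In \cite{AN} the criterion comes at
the end of a chain of results, which includes a decomposition theorem and the
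construction of new couplings along alternating paths. Ford revisits it through
transport polyhedra in \cite[Section~3]{Ford1}, and treats more general
marginals in \cite{Ford2}. The shortest derivation we know is that of Yoshizawa
\cite[Theorem~10.16]{Yos}, where the difficult implication is supplied by the
strict complementarity theorem of Goldman and Tucker~\cite{GT}. We neither move
mass along paths nor invoke that theorem. We lower the cost slightly outside
the edges of $G$ and apply ordinary duality once.

Our second aim concerns the entropic limit. In \cite[Theorem~4.3]{AN} it is
described through a spanning tree, with an eight-step argument that builds on
\cite{CSM}. That statement is false in general, since the pair it produces need
not be feasible; see Example~\ref{ex:counter}. We prove a corrected statement
under the same hypotheses. The limit is the only dual optimizer whose smallest
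slacks in the two directions agree across every cut between components, and it
is computed by merging cycles of minimal mean. Up to a change of sign, this
condition and this algorithm are the \emph{max-balancing} of Schneider and
Schneider~\cite{SS}, which is the $\ell^\infty$ analogue of balancing sums; see
also \cite{RSS,YTO}. Hook et al.~\cite{HPTH} used it to select a dual solution
of the assignment problem. Our contribution here is a direct estimate of the
distance between the balanced optimizer and the entropic ones, for arbitrary
marginals. It needs no compactness argument and no result from \cite{CSM}.

Throughout, references to \cite{AN} are to the arXiv version of June 2023. We
have not compared it with the journal version.

\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and states the duality theorem.
Section~\ref{sec:graphs} contains the uniqueness criterion and the description
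of the dual optimizers, with proofs that are independent of each other.
Section~\ref{sec:entropic} determines the entropic limit and ends with the
counterexample.

\section{Preliminaries.}\label{sec:prelim}
We keep the setting of \cite{AN}, with one change of notation that turns a
dual pair into a single function.

\subsection{Finite Optimal Transport.}
Let $\mu$ and $\nu$ be probability measures whose supports $\Xcal$ and $\Ycal$
have $n_\Xcal$ and $n_\Ycal$ points. We regard the supports as disjoint and put
$V=\Xcal\cup\Ycal$. The set $\Pi(\mu,\nu)$ of couplings is a polytope, so it is
the convex hull of finitely many extreme points. Given
$c:\Xcal\times\Ycal\to\RR$, the primal problem is
\[
\OT(\mu,\nu,c)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma .
\]
The dual problem is to maximize $\int\varphi\,d\mu+\int\psi\,d\nu$ subject to
$\varphi(x)+\psi(y)\le c(x,y)$ on $\Xcal\times\Ycal$.

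We identify $(\varphi,\psi)$ with the function $u:V\to\RR$ equal to $\varphi$
on $\Xcal$ and to $-\psi$ on $\Ycal$, and we call
\[
s_u(x,y)=c(x,y)-u(x)+u(y)
\]
its \emph{slack}. Thus $u$ is feasible when $s_u\ge0$, and the translation
$(\varphi+a,\psi-a)$ becomes $u+a$. Uniqueness is always understood up to
translation.

\begin{theorem}[Duality; see {\cite[Theorem~5.10]{Vil}}]\label{thm:duality}
The primal and the dual problem both have optimizers, and their values coincide.
\end{theorem}

For every coupling $\gamma$, the dual objective at $u$ equals
$\int c\,d\gamma-\int s_u\,d\gamma$. Hence Theorem~\ref{thm:duality} gives
\emph{complementarity}: for a coupling $\gamma$ and a feasible $u$,
\begin{equation}\label{eq:compl}
\gamma\text{ and }u\text{ are both optimal}
\quad\Longleftrightarrow\quad
s_u=0\text{ on the support of }\gamma .
\end{equation}

\subsection{Graphs.}
For a primal optimizer $\gamma$, let $E^\gamma\subseteq\Xcal\times\Ycal$ be its
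support, and let $E$ be the union of all the sets $E^\gamma$. Reading pairs as
undirected edges, we obtain bipartite graphs $G^\gamma=(V,E^\gamma)$ and
$G=(V,E)$. The equality $s_u(x,y)=s_v(x,y)$ says that $u-v$ takes the same
value at $x$ and at $y$. Therefore, for any of these graphs,
\begin{equation}\label{eq:const}
s_u=s_v\text{ on all edges}
\quad\Longleftrightarrow\quad
u-v\text{ is constant on each component}.
\end{equation}

\section{Connectivity and Dual Optimizers.}\label{sec:graphs}
This section proves the two structural theorems of \cite{AN}, using only the
facts above.

\subsection{Uniqueness.}
We begin with \cite[Corollary~3.14]{AN}.

\begin{theorem}\label{thm:unique}
Uniqueness of the dual optimizer is equivalent to connectivity of $G$.
\end{theorem}

\begin{proof}
By \eqref{eq:compl}, every dual optimizer has zero slack on $E$. If $G$ is
connected, any two of them therefore differ by a constant, by \eqref{eq:const}.

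For the converse, choose $t>0$ such that each of the finitely many non-optimal
extreme points of $\Pi(\mu,\nu)$ costs at least $\OT(\mu,\nu,c)+t$. Set $c'=c$
on $E$ and $c'=c-t$ outside $E$. The cost of an optimal extreme point is
unchanged, and that of any other drops by at most $t$, so
$\OT(\mu,\nu,c')=\OT(\mu,\nu,c)$. Since $c'\le c$, a dual optimizer $u$ for
$c'$ is thus also one for $c$, and it satisfies $s_u\ge t$ outside $E$. Now add
$t$ to $u$ on one component of $G$. The slack stays zero on $E$ and nonnegative
elsewhere, so the new function is a dual optimizer by \eqref{eq:compl}. If $G$
is not connected, it is not a translate of $u$.
\end{proof}

\begin{remark}
That a small change of the cost creates no new optimizers in a linear program
is a classical principle, see Mangasarian and Meyer~\cite{MM}. The gap between
optimal and non-optimal extreme points is also the key quantity in
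Weed~\cite{Weed}. Above, this gap produces the strictly complementary $u$ that
one would otherwise take from \cite{GT}.
\hfill$\diamond$
\end{remark}

\subsection{The Set of Dual Optimizers.}\label{sec:all}
From now on, fix a primal optimizer $\gamma$. Let $V_n=X_n\cup Y_n$,
$n=1,\dots,N$, be the components of $G^\gamma$, where $X_n\subseteq\Xcal$ and
$Y_n\subseteq\Ycal$. Every vertex has positive mass and no edge leaves $V_n$,
so $\mu(X_n)=\gamma(X_n\times Y_n)=\nu(Y_n)>0$. The \emph{$n$-th subproblem} is
the transport problem with cost $c$ between the normalized restrictions of
$\mu$ to $X_n$ and of $\nu$ to $Y_n$. Choose a dual optimizer
$(\varphi_n,\psi_n)$ for it, and set
\[
d_{n,m}=\min_{x\in X_n,\,y\in Y_m}\big(c(x,y)-\varphi_n(x)-\psi_m(y)\big),
\qquad n\ne m .
\]
Let $\bar u:V\to\RR$ equal $\varphi_n$ on $X_n$ and $-\psi_n$ on $Y_n$, for
every $n$. The next result is \cite[Theorem~3.9]{AN}.\footnote{The statement
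printed there adds a further $\alpha_1$ on the components $n\neq1$. This is a
misprint: the computations in its proof use \eqref{eq:shift}.}

\begin{theorem}\label{thm:all}
Each subproblem has a unique dual optimizer. The dual optimizers of the full
problem are exactly the pairs
\begin{equation}\label{eq:shift}
\varphi=\varphi_n+\alpha_n\text{ on }X_n,\qquad
\psi=\psi_n-\alpha_n\text{ on }Y_n,\qquad n=1,\dots,N,
\end{equation}
where $\alpha\in\RR^N$ satisfies
\begin{equation}\label{eq:diff}
-d_{m,n}\le\alpha_n-\alpha_m\le d_{n,m}\qquad\text{for all }n\ne m .
\end{equation}
\end{theorem}

\begin{proof}
A dual optimizer of the full problem, restricted to $V_n$, is feasible and has
zero slack on the support of $\gamma|_{X_n\times Y_n}$. By \eqref{eq:compl},
the normalization of this measure solves the $n$-th subproblem, and by
\eqref{eq:compl} again, $s_{\bar u}=0$ on $E^\gamma$. Hence, by
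\eqref{eq:const}, the functions with zero slack on $E^\gamma$ are exactly those
of the form \eqref{eq:shift}. Any other choice of the pairs
$(\varphi_n,\psi_n)$ yields such a function, which proves the first claim.

By \eqref{eq:compl}, the dual optimizers are the feasible functions of the form
\eqref{eq:shift}. On $X_n\times Y_m$ the slack of \eqref{eq:shift} is
$s_{\bar u}-\alpha_n+\alpha_m$. For $n=m$ this is nonnegative. For $n\ne m$ it
is nonnegative precisely when $\alpha_n-\alpha_m\le d_{n,m}$, and these
conditions together are \eqref{eq:diff}.
\end{proof}

\section{The Limit of the Dual Entropic Optimizers.}\label{sec:entropic}
For $\eps>0$, the dual entropic problem is to maximize
\[
\int\varphi\,d\mu+\int\psi\,d\nu-\eps\sum_{x,y}e^{-s_u(x,y)/\eps}
\]
over all $u:V\to\RR$. It has a maximizer $u^\eps$, unique up to translation
\cite[Chapter~4]{PC}, which we normalize by $u^\eps(x_0)=0$ at a fixed
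$x_0\in\Xcal$. All we use about $u^\eps$ is that the gradient vanishes there,
which reads
\begin{equation}\label{eq:gibbs}
\gamma^\eps:=e^{-s_{u^\eps}/\eps}\in\Pi(\mu,\nu).
\end{equation}

\subsection{Balanced Optimizers.}
For $U\subseteq V$, the pairs leaving $U$ and those entering $U$ form the sets
\[
U^+=(\Xcal\cap U)\times(\Ycal\setminus U),\qquad
U^-=(\Xcal\setminus U)\times(\Ycal\cap U).
\]
All couplings $\pi\in\Pi(\mu,\nu)$ have the same net outflow from $U$:
\begin{equation}\label{eq:flow}
\pi(U^+)-\pi(U^-)=\mu(\Xcal\cap U)-\nu(\Ycal\cap U).
\end{equation}
To see this, add $\pi\big((\Xcal\cap U)\times(\Ycal\cap U)\big)$ to both
$\pi(U^+)$ and $\pi(U^-)$.

\begin{definition}
A \emph{cut} is a union $U$ of components of $G^\gamma$ with
$\emptyset\ne U\ne V$. A dual optimizer $u$ is \emph{balanced} if
\[
\min_{U^+}s_u=\min_{U^-}s_u\qquad\text{for every cut }U .
\]
\end{definition}

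Both minima are over nonempty sets, because each component meets $\Xcal$ and
$\Ycal$. The following procedure is that of \cite{SS}, written in our notation.

\begin{algo}\label{alg}
Start with $u=\bar u$ and with the \emph{blocks} $V_1,\dots,V_N$. While there
are at least two blocks, perform the following round.
\begin{enumerate}
\item For distinct blocks $B,B'$, give the arc $B\to B'$ the weight
$D(B,B')=\min s_u$, the minimum being over $(\Xcal\cap B)\times(\Ycal\cap B')$.
\item Choose a directed cycle of smallest mean weight, and call this mean
$\lambda$.
\item For every block $B$, let $p(B)$ be the smallest total weight, for the arc
weights $D-\lambda$, of a directed path starting at $B$ (length zero is
allowed). Add $p(B)$ to $u$ on $B$.
\item Merge the blocks of the chosen cycle into one block.
\end{enumerate}
Return $u-u(x_0)$.
\end{algo}

\begin{theorem}\label{thm:limit}
Algorithm~\ref{alg} returns a balanced dual optimizer. Moreover, let $u^*$ be
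any balanced dual optimizer with $u^*(x_0)=0$, and let $\theta$ be the smallest
positive entry of $\gamma$. Then, for all $\eps>0$,
\begin{equation}\label{eq:rate}
\max_V|u^\eps-u^*|\le K\eps,\qquad
K=(n_\Xcal+n_\Ycal-1)\ln\frac{n_\Xcal n_\Ycal}{\theta}.
\end{equation}
In particular, the balanced dual optimizer is unique, it does not depend on
$\gamma$, and $u^\eps$ converges to the output of Algorithm~\ref{alg} as
$\eps\to0$.
\end{theorem}

Step~1 below reproves the existence result of \cite{SS} in our setting, so that
the argument is complete. Step~2 does not refer to the algorithm.

\begin{proof}
\emph{Step 1: The output is a balanced dual optimizer.}\\
Consider one round. No cycle has negative weight for $D-\lambda$, so
$p(B)\le D(B,B')-\lambda+p(B')$. After the shift, the arc weights
$D(B,B')-p(B)+p(B')$ are therefore at least $\lambda$. Since the shift
preserves the weight of every cycle, they all equal $\lambda$ on the chosen
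one. It follows that $\lambda$ does not decrease from one round to the next.
Its first value is nonnegative, as one sees by summing
$\alpha_n-\alpha_m\le d_{n,m}$ along the cycle, with $\alpha$ taken from any
dual optimizer.

The slack of a pair no longer changes once its two points share a block. Hence
a pair whose points lie in different blocks at the start of a round has final
slack at least the $\lambda$ of that round. In particular the output is of the
form \eqref{eq:shift} and satisfies \eqref{eq:diff}, so it is a dual optimizer.

Given a cut $U$, take the first round whose cycle contains both a block inside
$U$ and a block outside $U$. At the start of that round $U$ is still a union of
blocks, so all final slacks on $U^+\cup U^-$ are at least $\lambda$. The cycle
both leaves and enters $U$, so the value $\lambda$ is attained on $U^+$ and on
$U^-$.

\smallskip
\emph{Step 2: The estimate \eqref{eq:rate}.}\\
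Write $s=s_{u^*}$, $w=u^\eps-u^*$ and $M=n_\Xcal n_\Ycal$, so that
\begin{equation}\label{eq:w}
\gamma^\eps(x,y)=e^{(w(x)-w(y)-s(x,y))/\eps}.
\end{equation}
The function $w$ takes at most $n_\Xcal+n_\Ycal$ values, one of which is $0$.
It thus suffices to show that $g\le\eps\ln(M/\theta)$ whenever $a<a+g$ are
consecutive values of $w$. For the level set $U=\{w>a\}$, formula \eqref{eq:w}
gives
\[
\gamma^\eps\ge e^{(g-s)/\eps}\ \text{ on }U^+,\qquad
\gamma^\eps\le e^{(-g-s)/\eps}\ \text{ on }U^- .
\]
As $\gamma^\eps\le1$, we have $s\ge g>0$ on $U^+$, and so $\gamma(U^+)=0$ by
\eqref{eq:compl}. Applying \eqref{eq:flow} to $\gamma$ and to $\gamma^\eps$, we
obtain
\[
\gamma^\eps(U^-)=\gamma^\eps(U^+)+\gamma(U^-).
\]
If $\gamma(U^-)>0$, this yields $\theta\le\gamma^\eps(U^-)\le Me^{-g/\eps}$, as
required. Otherwise no edge of $G^\gamma$ joins $U$ to its complement, so $U$
is a cut. With $\sigma$ the common minimum of $s$ on $U^+$ and on $U^-$, we
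then have
\[
e^{(g-\sigma)/\eps}\le\gamma^\eps(U^+)=\gamma^\eps(U^-)\le Me^{(-g-\sigma)/\eps}.
\]
Hence $g\le\frac\eps2\ln M\le\eps\ln(M/\theta)$.
\end{proof}

\begin{remark}
Being the limit of $u^\eps$, the function $u^*$ is the centroid of \cite{CSM}.
It can be computed from $\gamma$ alone, without knowing $G$. One finds $\bar u$
by solving $s_{\bar u}=0$ along a spanning tree of each component of
$G^\gamma$. There are at most $N-1$ rounds. If only $D$ and the accumulated
shifts are stored, each round takes $O(N^3)$ arithmetic operations, using
Karp's algorithm~\cite{Karp} and a shortest path computation. The total is
$O(n_\Xcal n_\Ycal+N^4)$; see \cite{YTO} for a faster balancing method.
\hfill$\diamond$
\end{remark}

The same computation recovers $G$, and with it all primal optimizers.

\begin{corollary}
We have $E=\{s_{u^*}=0\}$, and the primal optimizers are the couplings
concentrated on this set.
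\end{corollary}

\begin{proof}
The second claim and the inclusion $E\subseteq\{s_{u^*}=0\}$ follow from
\eqref{eq:compl}. By \eqref{eq:rate} and \eqref{eq:w}, $\gamma^\eps$ is at
least $e^{-2K}$ on $\{s_{u^*}=0\}$ and tends to zero elsewhere. So any cluster
point of $\gamma^\eps$ as $\eps\to0$ is a coupling with support exactly
$\{s_{u^*}=0\}$. It is optimal by \eqref{eq:compl}, which gives the reverse
inclusion.
\end{proof}

\subsection{Comparison with the Tree Construction.}
The rule of \cite[Algorithm~1 and Theorem~4.3]{AN} works with the components of
$G$. In our notation this is the case $G^\gamma=G$, which holds when $\gamma$
is the average of the optimal extreme points. The rule builds a spanning tree
on $\{1,\dots,N\}$ by inserting pairs $\{n,m\}$ in increasing order of
$\delta_{n,m}=\frac12(d_{n,m}+d_{m,n})$, skipping pairs that are already
connected. It then asserts that the limit is \eqref{eq:shift} with $\alpha_1=0$
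and
\begin{equation}\label{eq:tree}
\alpha_n-\alpha_m=\tfrac12(d_{n,m}-d_{m,n})
\qquad\text{for every tree edge }\{n,m\},
\end{equation}
where $x_0\in X_1$ and $\varphi_1(x_0)=0$. For $N\le2$ this is the output of
Algorithm~\ref{alg}. In general, Theorem~\ref{thm:limit} shows that the
assertion holds exactly when \eqref{eq:tree} defines a balanced dual optimizer,
so it covers every instance in which the assertion is true. For $N=3$ the
assertion can fail.

\begin{example}\label{ex:counter}
Let $\mu$ and $\nu$ be uniform on two copies of $\{1,2,3\}$, let $x_0=1$, and
take
\[
c=\begin{pmatrix}0&1&4\\2&0&1\\1&3&0\end{pmatrix}.
\]
The diagonal coupling is the only primal optimizer, so $G$ has three
components. We may take $\varphi_n=\psi_n=0$, and then $d_{n,m}=c(n,m)$. Since
$\delta_{1,2}=\frac32$, $\delta_{2,3}=2$ and $\delta_{1,3}=\frac52$, the tree
has the edges $\{1,2\}$ and $\{2,3\}$, and \eqref{eq:tree} gives
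$\alpha=(0,\frac12,\frac32)$. The resulting pair is infeasible:
\[
\varphi(3)+\psi(1)=\tfrac32>1=c(3,1).
\]
Every $u^\eps$ is feasible, because $\gamma^\eps\le1$ in \eqref{eq:gibbs}. So
this pair is not their limit.

Algorithm~\ref{alg} instead selects the cycle $1\to2\to3\to1$, with $\lambda=1$
and $p=0$, and stops after one round. The limit is therefore $\varphi=\psi=0$.
As $d_{n,m}\ne d_{m,n}$ for all $n\ne m$, no other choice of tree in
\eqref{eq:tree} would produce it. The numbers $\delta_{n,m}$ are the means of
the cycles of length two, and here a longer cycle has a smaller mean.
\hfill$\diamond$
\end{example}

\end{document}
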